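# Exact Minimax Risk of Mean Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the smallest worst-case squared error with which an average of bounded data can be estimated under $\epsilon$-local differential privacy (LDP). Even for scalar data, the exact value was known only for unbiased estimation at high privacy. For every compact domain and every $\epsilon$, we give an exact variational formula for the large-sample risk of all protocols, including biased and fully interactive ones. On an interval, the optimum is attained by a multi-level Bernoulli mechanism, and it equals $(1.222\ldots+o(1))e^{-2\epsilon/3}/n$ for $n$ users as $\epsilon\to\infty$. An explicit arcsine probability function attains this constant. We also find the low-privacy constant of every compact domain of positive volume.

## 1 Introduction

Averaging is a basic step in distributed learning. Each of $n$ users holds a bounded value, such as a reward or a clipped gradient, and a server wants the mean. These values can be sensitive: a reward may reveal a patient's response to treatment, and a gradient may reveal a training example. Under LDP, users randomize their values before sending them. The variance of this randomization determines how many users are needed, so its exact value matters.

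The minimax rates are known up to constants [1], also with interaction [2]. For scalar data, the constants were improved by a sequence of constructions: the two-output mechanism [1], the piecewise mechanism [3], its optimized and three-output variants [4], and numerically optimized finite mechanisms [5]. The order $e^{-2\epsilon/3}$ for large $\epsilon$ underlies the shuffle-model bounds of [6].

Exact optimality results are fewer. In [7], PrivUnit is shown to be optimal on the sphere among unbiased non-interactive protocols. In [8], the best scalar mechanism for a known prior is shown to be randomized response on bins. The closest work is [9], which determines the minimax risk of unbiased estimation on an interval in the high-privacy regime. These results leave open the risk at larger budgets, and whether bias or interaction can lower it. The difficulty is that an interval, unlike a sphere, has no symmetry that makes all inputs equally hard.

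Our scalar mechanisms are related to an idea of Jiang, Zhao and Li [10] from private Thompson Sampling. Privacy restricts the range of the success probability of a Bernoulli report, but its shape can be non-linear, which sharpens the resolution where it is needed. Our mechanisms have several levels and use the shape to equalize the error across inputs.

Our contributions are as follows. 1) We give an exact formula for the large-sample risk on every compact domain and at every budget, and show that neither bias nor interaction lowers it. 2) On an interval, we prove that a multi-level Bernoulli mechanism is always optimal, and that a mechanism with finitely many output values never is. 3) We evaluate the low-privacy constant in every dimension. On an interval it is 23% below that of the best piecewise mechanism. At intermediate budgets our formula is variational, and we do not obtain a closed form.

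## 2 Model Setup and Problem Formulation

Let $K\subset\mathbb R^d$ be compact with at least two points. User $i$ holds $x_i\in K$, and the target is $\bar x=\frac1n\sum_i x_i$. Throughout, $\epsilon>0$ and
$$\lambda=e^\epsilon-1 .$$

A *mechanism* is a family of distributions $(Q_x)$ on $\mathbb R^d$. It is $\epsilon$-LDP if $Q_x\le e^\epsilon Q_{x'}$ for all inputs $x,x'$. It is unbiased if each $Q_x$ has mean $x$. The minimax variance is
$$V_K(\epsilon)=\inf_{Q\ \text{unbiased},\ \epsilon\text{-LDP}}\ \sup_{x\in K}\int|y-x|^2\,dQ_x(y).$$

A *protocol* runs for finitely many rounds. In each round, a user selected from the public transcript sends a message that depends on her value, her private coins and the transcript. Users may speak repeatedly. The final transcript $Z$ includes all public randomness, and the estimate $T$ is any function of $Z$. The protocol is $\epsilon$-LDP if changing one $x_i$ changes the law of $Z$ by a factor of at most $e^\epsilon$. This is the fully interactive model of [11]. Its minimax risk is
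$$R_n(K,\epsilon)=\inf_{\epsilon\text{-LDP protocols}}\ \sup_{x_1,\dots,x_n\in K}E|T-\bar x|^2 .$$
We omit $K$ when $K=[-1,1]$.

Averaging independent unbiased reports gives $nR_n\le V_K$. Also $V_K<\infty$, as one sees by reporting a random coordinate with a rescaled two-output mechanism.

For a finitely supported distribution $\nu$ on $\mathbb R^d$, let $M(\nu)$ be the infimum of $E|Y-W|^2$, where $W\sim\nu$ and $Y$ is the output of an $\epsilon$-LDP mechanism on $W$. For a finite measure $\mu$, let
$$\mathcal B(\mu)=\{\text{probability measures }Q:\ \mu\le Q\le e^\epsilon\mu\}.$$
Any mechanism whose distributions all lie in one set $\mathcal B(\mu)$ is $\epsilon$-LDP. The measure $\mu$ plays the role of the blanket in [6].

## 3 LDP-based Multi-level Bernoulli Mechanisms

In this section $K=[-1,1]$. A mechanism is specified by a real length $L>1$, a probability function $g:[-1,1]\to[0,L-1]$ and a decoder $h:[0,L)\to\mathbb R$. The integer part of $g(x)$ selects two adjacent levels, and its fractional part governs a Bernoulli choice between them. The seed of this choice is public, as in dithered quantization [12].

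**Algorithm 1: LDP-MB (multi-level Bernoulli mechanism)**

1. Let $k(u)=\lceil L-u\rceil$. Draw a public seed $U\in[0,1)$ with density $(k(u)+\lambda)/(L+\lambda)$.
2. The user computes $J=\lfloor g(x)\rfloor+\mathbf 1\{U<g(x)-\lfloor g(x)\rfloor\}$.
3. The user sends $J'\in\{0,\dots,k(U)-1\}$. The value $J$ has probability $e^\epsilon/(k(U)+\lambda)$, and every other value has probability $1/(k(U)+\lambda)$.
4. The server outputs $Y=h(U+J')$.

For $L=2$, the message is a Bernoulli bit with success probability $(1+\lambda g(x))/(1+e^\epsilon)$. The linear, quadratic and exponential mechanisms of [10] are three choices of $g$.

**Theorem 1.** *LDP-MB is $\epsilon$-LDP, and $U+J'$ has density*
$$\frac{1+\lambda\,\mathbf 1\{g(x)\le u<g(x)+1\}}{L+\lambda},\qquad 0\le u<L. \tag{1}$$

**Corollary 1.** *The following two instances are unbiased.*

*(a) Linear probability function. For $g(x)=\frac{(L-1)(1+x)}2$ and $h(u)=\frac{(L+\lambda)(2u-L)}{\lambda(L-1)}$, the variance at $x$ is*
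$$\frac{(L^3+\lambda)(L+\lambda)}{3\lambda^2(L-1)^2}+\frac{Lx^2}{\lambda}. \tag{2}$$

*(b) Arcsine probability function. Given $\theta\in(0,\pi/2]$, let $\phi\in(0,\pi/2)$ solve $\lambda(\tan\phi-\phi)=\theta+\phi$. Set*
$$L=1+\frac\theta\phi,\qquad g(x)=\frac{\theta+\arcsin(x\sin\theta)}{2\phi},\qquad h(u)=\frac{\sin(\phi(2u-L))}{\cos\phi\,\sin\theta}.$$
*Then the variance is the same at every $x$, and equals*
$$\frac{1}{2\cos^2\phi\,\sin^2\theta}\left(\sin^2\phi-\frac{\sin(2\theta+2\phi)}{2\lambda\tan\phi}\right). \tag{3}$$

Both statements are proved in Appendix A.

**Remark 1.** Case (a) is the piecewise family of [3, 4]. Its variance peaks at $x=\pm1$, where a false report is on average farthest from the truth. The arcsine is steepest at these points, so it quantizes them more finely. In (b) the two effects cancel exactly.

## 4 Minimax Risk Bounds

We first treat an arbitrary budget, and then evaluate the risk for large budgets.

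### 4.1 Exact risk for every privacy budget

The next theorem is proved in Appendix B.

**Theorem 2.** *For every $K$ and $\epsilon$,*
$$\lim_{n\to\infty}nR_n(K,\epsilon)=V_K(\epsilon)=\sup_\nu\Big\{M(\nu)-E_{W\sim\nu}\operatorname{dist}(W,K)^2\Big\}, \tag{4}$$
*where $\nu$ ranges over finitely supported distributions on $\mathbb R^d$.*

*The value $V_K(\epsilon)$ is attained by a mechanism of the following form. All $Q_x$ lie in one set $\mathcal B(\mu)$. For each $x$ there is a closed ball or half-space such that $dQ_x/d\mu$ equals $e^\epsilon$ in its interior and $1$ outside it.*

**Proof outline for Theorem 2:** Write $W=X+S$, with $X$ a nearest point of $K$. We treat $S$ as the score of a small perturbation of the data distribution. The integration by parts behind the van Trees inequality [13] then turns any estimator of $\sum X_i$ into an estimator of $\sum W_i$. A minimax argument gives the matching mechanism.

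**Remark 2.** On the sphere, $V_K(\epsilon)$ equals the variance of optimally tuned PrivUnit [7]. Theorem 2 therefore shows that PrivUnit is asymptotically minimax, with the exact constant, even among biased and fully interactive protocols. Two-valued densities are familiar from the staircase mechanisms of [14].

On an interval we can say more, with the proof given in Appendix C.

**Theorem 3.** *Let $K=[-1,1]$. For every $\epsilon$:*

*(a) $V(\epsilon)$ is attained by LDP-MB for some $L$, some increasing $g$ and some $h$ that is nondecreasing on $(0,L)$.*

*(b) No unbiased mechanism with a finite set of output values attains $V(\epsilon)$.*

**Remark 3.** A public seed and $\lceil L\rceil$ symbols thus suffice for exact optimality. In contrast, the finite-output designs of [1, 4, 5] are strictly suboptimal at every budget.

### 4.2 Explicit risk for an interval

Define
$$c(\theta)=\frac{3\theta-\sin\theta\cos\theta}{2(3\theta)^{1/3}\sin^2\theta},\qquad c_*=\min_{0<\theta\le\pi/2}c(\theta).$$
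Numerically, $c_*\approx1.222$, attained near $\theta=1.146$. The next theorem is proved in Appendix D.

**Theorem 4.** *For every $n\ge1$ and every $\epsilon$,*
$$\frac{c_*}{\lambda^{2/3}+4c_*}\le nR_n(\epsilon)\le V(\epsilon). \tag{5}$$
*The arcsine mechanism, with $\theta$ minimizing $c$, has variance $c_*\lambda^{-2/3}(1+O(\lambda^{-1/3}))$ as $\epsilon\to\infty$. Hence, uniformly in $n$,*
$$R_n(\epsilon)=\frac{c_*e^{-2\epsilon/3}}{n}\left(1+O(e^{-\epsilon/3})\right).$$

**Proof outline for Theorem 4:** Accuracy at $x$ forces $\mu$ to have mass near $x$, and this mass creates error at every other input. We add up these requirements with a weight under which the contribution of each output is governed by the area of a circular segment.

**Remark 4.** Minimizing (2) over $L$ at $x=1$ gives $(2^{2/3}+o(1))\lambda^{-2/3}$, and $2^{2/3}\approx1.587$. The non-linear probability function closes the whole gap between this constant and the optimum.

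### 4.3 Explicit risk for general domains

Let $\omega_d$ be the volume of the unit ball, and let $\kappa=\frac d{d+2}\omega_d^{-2/d}$. For an open ball containing $K$, with center $z$ and radius $A$, put
$$I_j=\int_K\frac{|x-z|^j}{(A^2-|x-z|^2)^{d/2}}\,dx,\qquad j=0,2 .$$
Call $(z,A)$ *balanced* if $z$ is the barycenter of the weight $(A^2-|x-z|^2)^{-d/2}$ on $K$. The next theorem is proved in Appendix E.

**Theorem 5.** *Let $K$ have positive volume. As $\epsilon\to\infty$, uniformly in $n$, both $V_K(\epsilon)$ and $nR_n(K,\epsilon)$ equal $(c_K+o(1))e^{-2\epsilon/(d+2)}$, where*
$$c_K=\kappa^{d/(d+2)}\inf_{(z,A)\ \mathrm{balanced}}I_0^{2/(d+2)}\left(A^2+\frac{I_2}{I_0}\right). \tag{6}$$
*If $K=-K$, one may fix $z=0$.*

**Proof outline for Theorem 5:** The slope of the probability function becomes a point density, as in high-resolution quantization [15]. Every point density yields an unbiased mechanism, and every accurate mechanism yields a point density. We then show that it suffices to consider densities that equalize the error.

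## 5 Numerical Analysis

The table evaluates the formulas above, and no simulation is involved. The linear column is (2) at $x=1$, with $L$ close to its minimizer. The arcsine column is (3), with $\theta=\lambda(\tan\phi-\phi)-\phi$.

| $\epsilon$ | Linear ($L$) | Arcsine ($\phi$) | Lower bound (5) |
|---|---|---|---|
| 4 | 0.162 (4.1) | 0.129 (0.44) | 0.0640 |
| 6 | 0.0348 (6.9) | 0.0272 (0.218) | 0.0206 |
| 8 | 0.00838 (12.4) | 0.00651 (0.109) | 0.00577 |
| 12 | 0.000545 (44.3) | 0.000420 (0.028) | 0.000409 |

The arcsine mechanism already gains about 20% at $\epsilon=4$. The lower bound, which also covers biased estimation from a single user, is within 3% of it at $\epsilon=12$.

## 6 Conclusion and Future Work

We characterized the large-sample minimax risk of locally private averaging for all compact domains, budgets and protocols. We also evaluated it at low privacy, where an arcsine probability function is asymptotically optimal for scalars. A closed form for $V(\epsilon)$ at intermediate budgets and the second term of its expansion remain open.

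## References

[1] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[2] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[3] N. Wang et al. Collecting and analyzing multidimensional data with local differential privacy. ICDE, 2019.

[4] Y. Zhao et al. Local differential privacy-based federated learning for Internet of Things. IEEE Internet of Things Journal, 2021.

[5] K. Chaudhuri, C. Guo, M. Rabbat. Privacy-aware compression for federated data analysis. UAI, 2022.

[6] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[7] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.

[8] B. Ghazi et al. Regression with label differential privacy. ICLR, 2023.

[9] Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.

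[10] B. Jiang, T. Zhao, M. Li. Thompson Sampling under Bernoulli rewards with local differential privacy. arXiv:2307.00863.

[11] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

[12] R. Ben-Basat, M. Mitzenmacher, S. Vargaftik. How to send a real number using a single bit (and some shared randomness). ICALP, 2021.

[13] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[14] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR, 2016.

[15] R. Gray, D. Neuhoff. Quantization. IEEE Transactions on Information Theory, 1998.

## Appendix A: Proof for Theorem 1 and Corollary 1

The seed does not depend on $x$, and given the seed, step 3 is randomized response. This proves privacy. The index $J$ is the unique integer with $U+J\in[g(x),g(x)+1)\subset[0,L)$. Multiplying the density in step 1 by the probabilities in step 3 gives (1).

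Put $p=\lambda/(L+\lambda)$. By (1), $U+J'$ is uniform on the unit window with probability $p$, and uniform on $[0,L)$ otherwise.

In (a), $h$ has slope $b=2/(p(L-1))$, and the window is centered at $L/2+(L-1)x/2$. So $EY=x$ and
$$EY^2=\frac{b^2((1-p)L^2+p)}{12}+\frac{x^2}{p},$$
which gives (2).

In (b), $\phi$ exists by the intermediate value theorem. We have $(L+\lambda)\phi=\lambda\tan\phi$, so $p=\phi\cot\phi$. Let $B=1/(\cos\phi\sin\theta)$ and $a=\arcsin(x\sin\theta)$. Then $Y$ is $B$ times the sine of a random angle. This angle is uniform on $[a-\phi,a+\phi]$ with probability $p$, and uniform on $[-L\phi,L\phi]$ otherwise. Hence $EY=B\cos\phi\sin a=x$, and
$$EY^2=\frac{B^2}2\left(1-(1-p)\frac{\sin 2L\phi}{2L\phi}-\cos^2\phi\cos2a\right).$$
Substituting $\cos2a=1-2\sin^2a$ and $(1-p)/(L\phi)=1/(\lambda\tan\phi)$ gives (3). ∎

## Appendix B: Proof for Theorem 2

Let $D$ be the supremum in (4).

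**Independent inputs.** Suppose the users have independent finite labels $J_i$, and that $x_i$ and a vector $W_i\sim\nu$ are functions of $J_i$. The pairs formed by each user's label and private coins remain independent given the transcript. This follows by induction, because given the past, each message is a function of one pair.

The channel from $W_i$ to $Z$ is $\epsilon$-LDP, as one sees by averaging over the remaining randomness. So every function $F$ of the transcript satisfies
$$E\Big|F(Z)-\sum_iW_i\Big|^2\ge\sum_iE\big|W_i-E[W_i\mid Z]\big|^2\ge nM(\nu). \tag{7}$$
Taking $W_i=x_i$ gives, for every $n$,
$$nR_n\ge v_K:=\sup\{M(\nu):\ \nu\text{ finitely supported in }K\}. \tag{8}$$

**Lower bound.** Let $\nu$ put mass $\nu_j>0$ on $w_j$, and let $a_j$ be a point of $K$ nearest to $w_j$. Set $s_j=w_j-a_j-\sum_l\nu_l(w_l-a_l)$. Then
$$\sum_j\nu_js_j=0,\qquad \sum_j\nu_j|s_j|^2\le E\operatorname{dist}(W,K)^2 .$$
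For small $\eta>0$ and $\xi\in[-\eta,\eta]^d$, define probabilities and scores
$$\nu_j(\xi)=\nu_j(1+\xi\cdot s_j),\qquad s_j(\xi)=\nabla\log\nu_j(\xi)=\frac{s_j}{1+\xi\cdot s_j}.$$

Draw $\xi$ from the density $\rho(\xi)=\prod_l\eta^{-1}\cos^2(\pi\xi_l/2\eta)$, for which $E|\nabla\log\rho|^2=d\pi^2/\eta^2$. Given $\xi$, draw the labels $J_i$ independently from $(\nu_j(\xi))_j$. Set $x_i=a_{J_i}$ and $W_i=x_i+s_{J_i}(\xi)$. Write $\nu^\xi$ for the law of $W_i$ given $\xi$.

Fix a protocol with finite risk, and let
$$\Delta=n(T-\bar x),\qquad G=\nabla\log\rho(\xi)+\sum_is_{J_i}(\xi).$$
The vector $G$ is the $\xi$-gradient of the log density of $(\xi,J_1,\dots,J_n)$. This density vanishes on the boundary of the cube, and $Z$ is independent of $\xi$ given the labels. Therefore $E[G\mid J_1,\dots,J_n,Z]=0$, so $G$ is orthogonal to $\Delta$. The scores are independent and centered given $\xi$, so
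$$E|\Delta-G|^2=E|\Delta|^2+d\pi^2/\eta^2+nE|s_{J_1}(\xi)|^2 .$$
On the other hand, $\Delta-G=nT-\nabla\log\rho(\xi)-\sum_iW_i$. Applying (7) conditionally on $\xi$ yields
$$nR_n\ge E\,M(\nu^\xi)-E|s_{J_1}(\xi)|^2-\frac{d\pi^2}{n\eta^2}.$$

The function $M$ is translation invariant, and $\nu^0$ is a translate of $\nu$. It is also continuous in the weights and locations of the atoms. To see this, note that a mechanism may be allowed to depend on the label, since averaging over labels at the same location preserves both privacy and error. Its outputs may be projected onto a fixed ball containing all atoms. The error is then continuous in the weights and locations, uniformly over mechanisms.

Letting $n\to\infty$ and then $\eta\to0$ gives $\liminf nR_n\ge D$. In particular, $D\le V_K<\infty$.

**Upper bound.** We use the following lemma.

**Lemma 1.** *Let $\Omega\subset\mathbb R^d$ be nonempty and $H:\Omega\to[0,\infty)$ continuous. Suppose $M(\nu)-\int H\,d\nu\le v<\infty$ for every $\nu$ finitely supported in $\Omega$. Then there is a measure $\mu$ with finite second moment such that*
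$$\min_{Q\in\mathcal B(\mu)}\int|y-w|^2dQ\le v+H(w)\quad\text{for all }w\in\Omega. \tag{9}$$

*Proof.* Let $F\subset\Omega$ be finite. The $\epsilon$-LDP mechanisms from $F$ to its convex hull form a weakly compact convex set. Projecting outputs onto this hull cannot increase the error. By the minimax theorem, one such mechanism has error at most $v+H(w)$ at every $w\in F$.

Let $F$ increase to a countable dense subset of $\Omega$. For each $w$ in this subset, the output laws have bounded second moments, so they are tight. Along a diagonal subsequence they converge weakly to laws $Q_w$. The privacy inequalities and the error bounds pass to the limit.

Fix one point $w_1$ of the subset, and let $\mu$ have density $\inf_w dQ_w/dQ_{w_1}$ with respect to $Q_{w_1}$. Then every $Q_w$ lies in $\mathcal B(\mu)$. The densities in $\mathcal B(\mu)$ form a weak-star compact subset of $L^\infty(\mu)$, so the minimum in (9) is attained. Its square root is 1-Lipschitz in $w$, so (9) extends to all of $\Omega$. ∎

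Apply the lemma with $\Omega=\mathbb R^d$, $H=\operatorname{dist}(\cdot,K)^2$ and $v=D$. The set
$$\mathcal C=\Big\{\Big(\int y\,dQ,\int|y|^2dQ\Big):Q\in\mathcal B(\mu)\Big\}$$
is compact and convex. Fix $x\in K$. Since $H(w)\le|w-x|^2$, inequality (9) gives
$$\sup_{w\in\mathbb R^d}\ \min_{(a,b)\in\mathcal C}\big\{b-|x|^2-2w\cdot(a-x)\big\}\le D .$$
By the minimax theorem, some $(a,b)\in\mathcal C$ has $a=x$ and $b-|x|^2\le D$.

Let $Q_x$ minimize the second moment among the members of $\mathcal B(\mu)$ with mean $x$. This mechanism is unbiased and $\epsilon$-LDP, and its variance is at most $D$. Together with $nR_n\le V_K$, this proves (4).

Finally, let $b_x$ be the second moment of $Q_x$. Separating $\mathcal C$ from the half-line $\{x\}\times(-\infty,b_x)$ shows that $Q_x$ minimizes $\int(\alpha|y|^2-\beta\cdot y)\,dQ$ over $\mathcal B(\mu)$, for some $(\alpha,\beta)\ne0$ with $\alpha\ge0$. By the Neyman–Pearson lemma, $dQ_x/d\mu$ is $e^\epsilon$ where the integrand is below some threshold, and $1$ where it is above. The sublevel sets are balls or half-spaces. ∎

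## Appendix C: Proof for Theorem 3

**(a)** Take $\mu$ and $Q_x$ from Theorem 2, and let $m=\mu(\mathbb R)$. Since $\mathcal B(\mu)$ has more than one member, $e^{-\epsilon}<m<1$. Set $L=\lambda m/(1-m)>1$, so that $m=L/(L+\lambda)$. Let $h$ be the nondecreasing quantile map that sends the measure $du/(L+\lambda)$ on $(0,L)$ to $\mu$.

The measure $Q_x-\mu$ equals $\lambda\mu$ inside an interval and vanishes outside it, with possibly partial atoms at the ends. It is therefore the image under $h$ of $\lambda\,du/(L+\lambda)$ on a subinterval of $(0,L)$. Its mass is $\lambda/(L+\lambda)$, so this subinterval has length one. Let $g(x)$ be its left end. By (1), LDP-MB has output law $Q_x$. The mean is nondecreasing in the position of the window, so $g$ is increasing.

**(b)** Let $C=(e^\epsilon+1)/(e^\epsilon-1)$. The two-output mechanism reports $\pm C$ with probabilities $(1\pm x/C)/2$, and has variance $C^2-x^2$.

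Every unbiased mechanism has worst-case variance strictly above $C^2-1$. Indeed, privacy gives
$$2=\int y\,d(Q_1-Q_{-1})\le C^{-1}\int|y|\,d(Q_1+Q_{-1}).$$
So the average of the variances at $\pm1$ is at least $C^2-1$. Equality forces $|Y|=C$ almost surely, and then the variance at $0$ is $C^2$.

Now let $Q$ have finitely many outputs, and put $\mu(y)=\inf_xQ_x(y)$. The least second moment $b(x)$ of a member of $\mathcal B(\mu)$ with mean $x$ is the value of a parametric linear program. So it is convex and piecewise linear. Let its knots be $-1=x_0<\dots<x_N=1$, with a strict increase of slope at each interior knot.

Put $\sigma^2(x)=b(x)-x^2$ and $v=\max\sigma^2$. Then $v$ is at most the worst-case variance of $Q$, and $v>C^2-1$. A point where the slope jumps upward is not a local maximum, so $\sigma^2<v$ at the interior knots.

We construct a better mechanism. For $x=x_{j-1}+t(x_j-x_{j-1})$ with $t\in[0,1]$, draw $U$ uniformly from $[0,1]$. Sample $Y$ from the minimizer at $x_j$ if $U<t$, and from the minimizer at $x_{j-1}$ otherwise. Output $Y+\tau(U-\frac12)$ for a small $\tau>0$. This is unbiased, and it is $\epsilon$-LDP even when $U$ is revealed. Its variance is
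$$\sigma^2(x)+\tau^2/12-\tau\psi(x),\qquad\psi(x)=(x_j-x_{j-1})\,t(1-t).$$
With probability $\tau^{3/2}$, use the two-output mechanism instead. The resulting variance minus $v$ is
$$(1-\tau^{3/2})\big(\sigma^2(x)-v+\tau^2/12-\tau\psi(x)\big)+\tau^{3/2}(C^2-x^2-v).$$

At every $x$, one of the continuous functions $v-\sigma^2(x)$, $\psi(x)$ and $v-C^2+x^2$ is positive. By compactness, their maximum is bounded below by some $\zeta>0$. In the three cases, the last display is at most $-\zeta/2+O(\tau^{3/2})$, $-\tau\zeta/2+O(\tau^{3/2})$ and $\tau^2/12-\zeta\tau^{3/2}$, respectively. All three are negative for small $\tau$, so $V(\epsilon)<v$. ∎

## Appendix D: Proof for Theorem 4

**Upper bound.** Fix $\theta$. The equation for $\phi$ gives $\phi=(3\theta/\lambda)^{1/3}(1+O(\lambda^{-1/3}))$. Thus $1/(\lambda\tan\phi)=\frac{\phi^2}{3\theta}(1+O(\phi))$, and (3) equals
$$\frac{\phi^2}{2\sin^2\theta}\left(1-\frac{\sin2\theta}{6\theta}\right)(1+O(\phi))=c(\theta)\lambda^{-2/3}\big(1+O(\lambda^{-1/3})\big).$$

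**Lower bound.** By (8), it suffices to bound $v=v_K$. Lemma 1 with $\Omega=K$ and $H=0$ gives $\mu$ and laws $Q_x\in\mathcal B(\mu)$ with error at most $v$. After averaging with the reflected mechanism, we may assume that $\mu$ is symmetric.

Let $m=\mu(\mathbb R)$ and $S=\int y^2d\mu$. The measure $P_x=Q_x-\mu$ has mass $1-m$ and satisfies $0\le P_x\le\lambda\mu$. With $A^2=(v-S)/m$,
$$\int(y-x)^2dP_x\le m(A^2-x^2),\qquad|x|\le1. \tag{10}$$
Taking $x=1$ shows that $A\ge1$, and hence $m\le v$. If $m\ge1/3$, then (5) holds because its left side is below $1/4$. Otherwise define $\phi\in(0,\pi/2)$ and $\theta\in(0,\pi/2]$ by $\sin^2\phi=3m$ and $\sin\theta=1/A$.

Rescale by $s=x/A$ and $w=y\cos\phi/A$, and let
$$k(s,w)=(1-s^2)\sin^2\phi-(w-s\cos\phi)^2=(1-w^2)\sin^2\phi-(s-w\cos\phi)^2 .$$
Write $k_+=\max(k,0)$. For $|s|\le\sin\theta$, inequality (10) gives
$$\lambda\int k_+\,d\mu\ge\int k\,dP_x\ge\big((1-m)\sin^2\phi-m\cos^2\phi\big)(1-s^2)=2m(1-s^2). \tag{11}$$

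Put $a=2\phi-\sin2\phi$ and $\gamma=\frac32(1-\cos\phi)$. Then
$$a=4\int_0^\phi\sin^2t\,dt\le\frac{4\sin^3\phi}{3\cos\phi}=\frac{4\sqrt3\,m^{3/2}}{\cos\phi}. \tag{12}$$
Define $F_j(w)=\int_{-1}^1s^jk_+(s,w)(1-s^2)^{-3/2}ds$. We claim that for every real $w$,
$$F_0(w)\le a,\qquad F_2(w)\le a(w^2+\gamma). \tag{13}$$

Both integrals vanish if $|w|\ge1$. By symmetry, we may take $w=\sin\alpha$ with $0\le\alpha<\pi/2$. Then $k=(s-s_-)(s_+-s)$, where $s_\pm=\sin(\alpha\pm\phi)$.

The weight $(1-s^2)^{-3/2}$ is the second derivative of $-\sqrt{1-s^2}$. Integrating by parts twice shows that $F_0$ is twice the area between the upper unit semicircle and its chord over $[s_-,s_+]$. The central angle of this chord is $\beta=\min(2\phi,\pi-2\alpha)$. Hence $F_0=\beta-\sin\beta\le a$.

Next substitute $s=\sin t$. Since $k(\sin t,w)\le0$ for $t$ between $\alpha-\phi+\beta$ and $\alpha+\phi$,
$$F_0-F_2=\int_{\alpha-\phi}^{\alpha-\phi+\beta}k\,dt\ge\int_{\alpha-\phi}^{\alpha+\phi}k\,dt=2\phi\sin^2\phi-\frac a2-aw^2 .$$
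By (12), $2\phi\sin^2\phi\ge2\sin^3\phi\ge\frac32a\cos\phi$. This proves (13).

Integrate (11) over $|s|\le\sin\theta$ against $(1-s^2)^{-3/2}$, and then against $s^2(1-s^2)^{-3/2}$. Using (13), we obtain
$$\lambda am\ge4m\theta,\qquad\lambda a\,(S/A^2+\gamma m)\ge2m(\theta-\sin\theta\cos\theta).$$
Let
$$m_0=\left(\frac{\theta\cos\phi}{\sqrt3\,\lambda}\right)^{2/3},\qquad r=\frac{\theta-\sin\theta\cos\theta}{2\theta}\in[0,\tfrac12].$$
By (12), the two inequalities imply $m\ge m_0$ and $S/A^2+\gamma m\ge r\,m_0^{3/2}m^{-1/2}$. The function $m+r\,m_0^{3/2}m^{-1/2}$ is increasing for $m\ge m_0$, and $v/A^2=m+S/A^2\ge m$. Therefore
$$(1+\gamma)v\ge A^2m_0(1+r)=c(\theta)\left(\frac{\cos\phi}{\lambda}\right)^{2/3}.$$
By convexity, $1+\gamma\le(\cos\phi)^{-3/2}$. Since $\cos^2\phi=1-3m$ and $m\le v$,
$$v\ge c_*\lambda^{-2/3}(1-3m)^{13/12}\ge c_*\lambda^{-2/3}(1-4v).$$
Solving for $v$ gives (5). ∎

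## Appendix E: Proof for Theorem 5

Let $\delta=\lambda^{-1/(d+2)}$, so that $\lambda\delta^2=\delta^{-d}$. For a continuous function $q>0$ on $K$, define
$$\Phi_q(x)=\kappa q(x)^{-2/d}+\int_K|x-y|^2q(y)\,dy,\qquad \bar c=\inf_q\max_{x\in K}\Phi_q(x).$$
We show that $\limsup V_K/\delta^2\le\bar c\le\liminf v_K/\delta^2$, and that $\bar c=c_K$. The theorem then follows from $v_K\le nR_n\le V_K$.

**Upper bound.** Fix $q$ and $\eta>0$, and extend $q$ to a positive continuous function on $\mathbb R^d$. Let $\mu$ have density $(1+\eta)\delta^2q$ on the $\eta$-neighborhood $K_\eta$ of $K$. Its mass is $m=O(\delta^2)$.

For $x\in K$, let $P_x$ spread mass $1-m$ uniformly over the ball with
$$\text{center }\ \frac{x-\int y\,d\mu}{1-m}=x+O(\delta^2),\qquad\text{radius }\ \delta(\omega_dq(x))^{-1/d}.$$
Its density is at most $\lambda\delta^2q(x)$. For small $\delta$, uniformly in $x$, the ball lies in $K_\eta$ and $q(x)\le(1+\eta)q(y)$ for all $y$ in it. Thus $Q_x=\mu+P_x$ belongs to $\mathcal B(\mu)$ and has mean $x$. Its variance is at most
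$$\delta^2\Big(\kappa q(x)^{-2/d}+(1+\eta)\int_{K_\eta}|x-y|^2q(y)\,dy\Big)+O(\delta^4).$$
Let $\delta\to0$ and then $\eta\to0$. The volume of $K_\eta\setminus K$ tends to zero because $K$ is compact. So $\limsup V_K/\delta^2\le\bar c$.

**Lower bound.** The implied constants below depend only on $K$. Write $v_K=c\delta^2$, where $c=O(1)$ by the upper bound. Take $\mu$ and $Q_x$ from Lemma 1 with $\Omega=K$ and $H=0$. Put
$$m=\mu(\mathbb R^d),\qquad P_x=Q_x-\mu,\qquad b(x)=\delta^{-2}\int|y-x|^2d\mu .$$
Then $b\le c$ on $K$. Applying this at two fixed distinct points gives $m=O(\delta^2)$. By Minkowski's inequality, $\sqrt b$ is $O(1)$-Lipschitz, and hence so is $b$ on $K$.

For $x\in K$, define
$$a(x)=c+\sqrt\delta-b(x),\qquad q(x)=\Big(\frac\kappa{a(x)}\Big)^{d/2},\qquad r(x)^2=\frac{d+2}d\,\delta^2a(x).$$
Then $\sqrt\delta\le a\le O(1)$ and $\omega_dr^d=\delta^d/q$. Consider the kernel
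$$k(x,y)=\frac{(d+2)\,(r(x)^2-|x-y|^2)_+}{2\omega_d\,r(x)^{d+2}},$$
which integrates to one in $y$. The measure $P_x\le\lambda\mu$ has mass $1-m$, and $\int|y-x|^2dP_x\le\delta^2a(x)$. Therefore
$$\int k(x,y)\,d\mu(y)\ge\frac{(d+2)\big((1-m)r(x)^2-\delta^2a(x)\big)}{2\lambda\omega_dr(x)^{d+2}}=\delta^2q(x)\Big(1-\frac{(d+2)m}2\Big). \tag{14}$$

Fix $y$. All $x\in K$ with $k(x,y)>0$ lie within $O(\delta)$ of $y$. Their values $a(x)$, and hence their radii, agree up to a factor $1+O(\sqrt\delta)$. Using the largest radius in the numerator of $k$ and the smallest in its denominator gives
$$\int_Kk(x,y)\,dx\le1+O(\sqrt\delta).$$
For these $x$ and any $x_0\in K$, we also have $|x-x_0|^2\le|y-x_0|^2+O(\delta)$.

Multiply (14) by $|x-x_0|^2$ and integrate over $x\in K$. The last two bounds and $m=O(\delta^2)$ give
$$\int_K|x-x_0|^2q(x)\,dx\le b(x_0)+O(\sqrt\delta).$$
So $\Phi_q(x_0)\le c+O(\sqrt\delta)$ for all $x_0\in K$, and $c\ge\bar c-O(\sqrt\delta)$.

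**Evaluation of the constant.** Take any $q$, and now let $c=\max\Phi_q$. Define
$$(\mathcal Tf)(x)=\kappa^{d/2}\Big(c-\int_K|x-y|^2f(y)\,dy\Big)^{-d/2}.$$
This map is well defined and monotone on functions $0\le f\le q$, and $\mathcal Tq\le q$. The iterates $\mathcal T^jq$ decrease and stay above $(\kappa/c)^{d/2}$. Their limit $f$ satisfies $\Phi_f\equiv c$ by dominated convergence.

Let $m$ and $z$ be the mass and barycenter of $f$, and set $mA^2=c-\int_K|y-z|^2f$. The identity $\Phi_f\equiv c$ reads
$$f(x)=(\kappa/m)^{d/2}(A^2-|x-z|^2)^{-d/2},$$
with $A>|x-z|$ on $K$. Thus $(z,A)$ is balanced. Integration gives $m=\kappa^{d/(d+2)}I_0^{2/(d+2)}$ and $c=m(A^2+I_2/I_0)$.

Conversely, these formulas turn any balanced pair into a positive continuous $f$ with $\Phi_f\equiv c$. Hence $\bar c=c_K$.

If $K=-K$, convexity of $\Phi_q$ in $q$ lets us start from an even $q$. All iterates are then even, so $z=0$. ∎
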